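# A RANK-R EQUIVALENCE PROPERTY: LOGARITHMICALLY MANY UNFOLDINGS BOUND THE RANKS OF ALL UNFOLDINGS OF A TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Feng, Huang, and Suykens showed that a $d$th order tensor is rank-1 as soon as $\lceil\log_2 d\rceil$ suitably chosen balanced unfoldings are rank-1. This paper treats arbitrary ranks. It is proved that if the same unfoldings have rank at most $R$, then every unfolding has rank at most $\exp(O(\log^6 d\,\log^2R))$, over any field and for all mode sizes. For most unfoldings, the previously known rank inequalities give only $R^{d^{1-o(1)}}$. No bound polynomial in $d$ and $R$ is possible. Moreover, there is a fixed family of $O(\log d)$ balanced unfoldings for which the bound becomes $\exp(O(\log^6R))$, independently of the order. Consequently, logarithmically many matrix rank constraints force an exact tensor train representation of quasi-polynomial rank in every ordering of the modes. Over the complex field, the second family also bounds the border rank by a function of $R$ alone. All results concern exact ranks. The main tool is a concentration inequality for random filtrations of a vector space.

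**Key words.** higher order tensor, balanced unfolding, rank inequality, tensor train, border rank, concentration of measure

**AMS subject classifications.** 15A69, 15A03, 60E15, 90C26

## 1. Introduction

The rank of a higher order tensor is hard to compute, whereas the rank of any of its unfolding matrices is easy to compute. Many optimization models therefore impose low rank on a few unfoldings in place of the tensor itself; see, e.g., [11, 15, 21]. A $d$th order tensor has $2^{d-1}-1$ nontrivial unfoldings up to transposition, and such a model leaves almost all of them unconstrained. The question is how much the few constraints say about the whole tensor.

For rank one, the question was settled by Yang, Feng, Huang, and Suykens [21]. They constructed $\lceil\log_2d\rceil$ balanced unfoldings whose being rank-1 forces the tensor to be rank-1, and they showed that fewer unfoldings never suffice. They also proposed, for orders three and four, to constrain these unfoldings to have rank at most $R>1$, noting that the result need not have CP-rank $R$ [21, section 4.3].

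Write $r(S)$ for the rank of the unfolding whose rows are indexed by the modes in $S$. Carlini and Kleppe [3, Theorem 8] proved that $r(S\cap S')$ and $r(S\cup S')$ are at most $r(S)r(S')$. The same bound for the symmetric difference was conjectured in [2] and proved in [20]. Suppose that $r(S_i)\le R$ for $i=1,\dots,m$. These inequalities give $r(T)\le R^{\ell}$, where $\ell$ is the size of a Boolean formula expressing $T$ through $S_1,\dots,S_m$. When $m=\lceil\log_2d\rceil$, a counting argument shows that most sets $T$ need $\ell=\Omega(d/\log\log d)$. The resulting bound is nearly exponential in the order, already for $R=2$.

Other related results either allow the bounds to depend freely on the order, as in [12], or assume that all unfoldings have low rank. The latter include the description of border rank two [13, 17], the finiteness theorem of [4], and the structure theorems of [7] for certain classes of matrix product states.

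In this work, the nearly exponential bound is replaced by a quasi-polynomial one. There are two main results, both valid over any field and for all mode sizes. First, if the $\lceil\log_2d\rceil$ unfoldings of [21] have rank at most $R$, then

$$r(T)\le\exp\big(O(\log^6d\,\log^2R)\big)\qquad\text{for every mode set }T. \tag{1.1}$$

The value $d^{\log_2R}$ occurs when $d\ge8$ is a power of two, so quasi-polynomial growth cannot be avoided. Second, for a suitable family of $O(\log d)$ balanced unfoldings, chosen independently of $R$ and of the tensor, the same hypothesis gives

$$r(T)\le\exp\big(O(\log^6R)\big)\qquad\text{for every mode set }T. \tag{1.2}$$

The outline of the proof comes from Razborov's theorem on submodular complexity measures [19], which would give a bound of the desired kind if $\log r$ were submodular. It is not submodular [2]. Submodularity is replaced here by two ingredients. One is a lower bound on the rank of a short sum of Kronecker products. The other is a concentration inequality for filtrations of an $R$-dimensional vector space, in which the dimension enters only through $\sqrt{\log R}$.

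The paper is organized as follows. Section 2 collects notation. Section 3 proves (1.1), the lower bound, and (1.2). Section 4 gives consequences for low rank tensor models, and section 5 concludes.

## 2. Notations and multilinear algebra

Matrix ranks are unchanged by field extension, so the field $\mathbb F$ is assumed to be infinite. Tensors are nonzero and belong to $V_1\otimes\cdots\otimes V_d$, where $V_w=\mathbb F^{N_w}$ and $d\ge2$. We write $[d]=\{1,\dots,d\}$ and $V_S=\bigotimes_{w\in S}V_w$. Constants in $O(\cdot)$ are absolute.

**Unfoldings.** For $S\subseteq[d]$, the matrix $X_{[S]}$ has rows indexed by the modes in $S$ and columns indexed by the modes in $S^c$. It is balanced if $S$ or $S^c$ has $\lfloor d/2\rfloor$ elements. Its column space is $H_S\subseteq V_S$, and its rank is $r_{\mathcal X}(S)$, or simply $r(S)$. Thus $r(S)=r(S^c)$ and $r(\emptyset)=1$. The inequalities of [3] read

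$$r(S\cap S')\le r(S)r(S'),\qquad r(S\cup S')\le r(S)r(S'). \tag{2.1}$$

A nonzero $u\in H_S$ is itself a tensor with mode set $S$. Since it is a contraction of $\mathcal X$ over $S^c$,

$$r_u(a)\le r_{\mathcal X}(a)\qquad\text{for all }a\subseteq S. \tag{2.2}$$

**Restrictions.** A restriction of $\mathcal X$ is obtained by applying a linear map in each mode, for instance by changing bases and discarding some index values. No unfolding rank increases under restriction. A mode of size one can be moved between $S$ and $S^c$ without changing $r(S)$.

**Down-closed sets.** A set $D$ of multi-indices with positive integer entries is down-closed if $x\in D$ and $y\le x$ entrywise imply $y\in D$. The support of $x$ is the set of modes $w$ with $x_w>1$.

**Weights.** A weight on a finite-dimensional space $H$ is a function $\nu:H\setminus\{0\}\to\mathbb R$ for which some basis $e_1,\dots,e_R$, called adapted to $\nu$, satisfies

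$$\nu\Big(\sum_jc_je_j\Big)=\max\{\nu(e_j):c_j\ne0\}.$$

The sublevel sets of $\nu$, with $0$ added, form a filtration of $H$ by subspaces. In particular, the weight of a nonzero sum is at most the largest weight of its terms. Any two complete flags admit a basis such that each member of either flag is spanned by part of the basis. Hence any two weights have a common adapted basis. Weights are logarithms of nonarchimedean norms, as in [10], for the trivial absolute value.

## 3. The rank-R equivalence property

This section first describes the families of unfoldings. The two ingredients of the proof follow, and then the two main theorems.

### 3.1. Choosing the unfolding matrices

A mode set separates two modes if it contains exactly one of them.

**Definition 3.1 (separating families).** A list of mode sets $S_1,\dots,S_m$, $m\ge1$, is *separating* if every two distinct modes are separated by some $S_i$. It is *well separating* if every two distinct modes are separated by at least $m/4$ of the $S_i$.

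The $\lceil\log_2d\rceil$ sets of [21, Corollary 3.5] are separating, since two unseparated modes could carry a matrix of any rank.

Well separating lists of $m=\lceil16\ln d\rceil$ balanced sets exist. Indeed, a uniformly random set of size $\lfloor d/2\rfloor$ separates a given pair with probability at least $1/2$. By Hoeffding's inequality, the pair is separated by fewer than $m/4$ of $m$ independent such sets with probability at most $e^{-m/8}\le d^{-2}$. A union bound over the pairs gives the claim.

Given any $S_1,\dots,S_m$, let $\mathcal P_i$ be the partition of $[d]$ into the classes of modes that are not separated by $S_1,\dots,S_i$. These classes are called cells, and $\mathcal P_0=\{[d]\}$. Let $U_i$ be a uniformly random union of cells of $\mathcal P_i$. If $f$ and $g$ are independent copies of $U_{i-1}$, then

$$(f\cap S_i)\cup(g\setminus S_i)\quad\text{has the distribution of }U_i. \tag{3.1}$$

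Suppose that a set function $\lambda$ satisfies $\lambda(S)=\lambda(S^c)$ and $\lambda(S\cup S')\le\lambda(S)+\lambda(S')$. Then, for every union $T$ of cells of $\mathcal P_m$,

$$\lambda(T)\le4\,\mathbb E\lambda(U_m). \tag{3.2}$$

To see this, put $U'=U_m\triangle T$. Then $U'$ is distributed as $U_m$, and $T=(U_m\setminus U')\cup(U'\setminus U_m)$. By (2.1), inequality (3.2) applies to $\lambda=\ln r$.

The following lemma is the model for the main proof, and it is also used in section 3.6.

**Lemma 3.2 (cf. Razborov [19]).** *Let $\lambda$ be nonnegative and submodular, with $\lambda(\emptyset)=0$ and $\lambda(S)=\lambda(S^c)$. Then $\lambda(T)\le4\sum_i\lambda(S_i)$ for every union $T$ of cells of $\mathcal P_m$.*

*Proof.* Submodularity and symmetry give $\lambda(f\cap S_i)+\lambda(f^c\setminus S_i)\le\lambda(f)+\lambda(S_i)$. Since $f^c$ and $g$ have the same distribution, (3.1) and subadditivity yield $\mathbb E\lambda(U_i)\le\mathbb E\lambda(U_{i-1})+\lambda(S_i)$. Sum over $i$ and apply (3.2). ∎

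*Remark* 3.1. The function $\ln r$ is far from submodular. Let $I_{ab}$ denote an $n\times n$ identity matrix shared by modes $a$ and $b$. Consider the direct sum of the fourth order tensors $I_{12}\otimes I_{13}$ and $I_{42}\otimes I_{43}$. For $S=\{1,2\}$ and $S'=\{1,3\}$, it has $r(S)=r(S')=2n$, while $r(S\cap S')=r(S\cup S')=n^2+1$. A direct imitation of Lemma 3.2 thus loses a factor of two at each step, and a factor of about $d$ in total.

### 3.2. Sums of Kronecker products

The first ingredient bounds the rank of one term by the rank of the whole sum, provided that the term cannot be simplified by means of the others.

**Lemma 3.3.** *Let $M=\sum_{k=1}^RA_k\otimes B_k$, where the matrices $A_k$ are linearly independent. Fix $j$, and assume that every combination $\sum_kc_kA_k$ with $c_j\ne0$ has rank at least $\rho\ge1$. Then*

$$\rho\,\operatorname{rank}(B_j)\le2R^3\operatorname{rank}(M).$$

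*Proof.* Let $\mathbf A$ be the span of the $A_k$, let $\xi$ be the $j$th coordinate functional on $\mathbf A$, and put $t=\lceil\rho/(2R^2)\rceil$. We construct vectors $g_{pl},h_{pl}$ for $p\le t$ and $l\le R$ such that, for all $A\in\mathbf A$,

$$\sum_{l=1}^Rg_{pl}^TAh_{pl}=\xi(A),\qquad g_{pl}^TAh_{p'l'}=0\quad(p\ne p').$$

Suppose that the vectors with first index less than $p$ have been chosen. The second condition confines $g_{pl}$ and $h_{pl}$ to subspaces $G$ and $G'$, each of codimension at most $(p-1)R^2$. If $A\in\mathbf A$ vanishes on $G\times G'$ as a bilinear form, then $\operatorname{rank}(A)\le2(p-1)R^2<\rho$, and so $\xi(A)=0$. Therefore $\xi$ lies in the span of the functionals $A\mapsto g^TAh$ with $g\in G$ and $h\in G'$. As $\dim\mathbf A=R$, it is a sum of $R$ such functionals. This completes step $p$.

Let $G_l=[g_{1l}\ \cdots\ g_{tl}]$ and $G'_l=[h_{1l}\ \cdots\ h_{tl}]$. Then $\sum_lG_l^TAG'_l=\xi(A)I_t$ on $\mathbf A$, whence

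$$\sum_{l=1}^R(G_l^T\otimes I)\,M\,(G'_l\otimes I)=I_t\otimes B_j.$$

It follows that $t\operatorname{rank}(B_j)\le R\operatorname{rank}(M)$. ∎

### 3.3. Concentration of filtrations

The hypothesis of Lemma 3.3 can be arranged by a greedy choice of basis, but that basis depends on the unfolding. We need to know that a basis chosen for one random unfolding is nearly as good for an independent one.

For weights $\nu,\mu$ on an $R$-dimensional space, a common adapted basis $e_1,\dots,e_R$, and a fixed $\beta>0$, define

$$\Delta(\nu,\mu)=\max_{u\ne0}\big(\nu(u)-\mu(u)\big),\qquad K(\nu,\mu)=\sum_{j=1}^Re^{\beta(\nu(e_j)-\mu(e_j))}.$$

The number of indices $j$ with $\nu(e_j)\le s$ and $\mu(e_j)\le t$ is the dimension of the intersection of two sublevel spaces. Hence $K$ does not depend on the basis. The maximum defining $\Delta$ is attained at some $e_j$, so

$$e^{\beta\Delta(\nu,\mu)}\le K(\nu,\mu),\qquad K(\nu,\nu)=R. \tag{3.3}$$

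Four weights need not have a common adapted basis. The next proof gets around this by subdivision.

**Lemma 3.4.** *Let $\nu_0,\nu_1,\mu_0,\mu_1$ be weights with $|\nu_0-\nu_1|\le c$ and $|\mu_0-\mu_1|\le c$ pointwise. Put $K_{ab}=K(\nu_a,\mu_b)$. Then*

$$\frac{K_{00}+K_{01}+K_{10}+K_{11}}4\le e^{\beta^2c^2}\,\frac{K_{00}+K_{11}}2.$$

*Proof.* Choose a basis adapted to $\nu_0$ and $\nu_1$. For $s\in[0,1]$, define the weight $\nu_s$ by interpolating linearly the values on this basis. Divide $[0,1]$ into finitely many closed intervals, on each of which a single ordering of the basis makes these values nondecreasing. On such an interval there is a fixed complete flag $F_1\subset\cdots\subset F_R$ such that $\nu_s$ is constant on each $F_l\setminus F_{l-1}$. Its value there is affine in $s$, with slope at most $c$ in absolute value. Define $\mu_t$, its intervals, and its flags in the same way.

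Let $k(s,t)=K(\nu_s,\mu_t)$ and $x=\beta c$. On each rectangle of the resulting grid, choose a basis compatible with the two flags. It is adapted to $\nu_s$ and $\mu_t$ throughout the closed rectangle. There,

$$k(s,t)=\sum_je^{\beta(a_j(s)-b_j(t))},$$

where $a_j,b_j$ are affine with slopes at most $c$ in absolute value. Thus $k$ is continuous on the unit square, and on each rectangle

$$|\partial_sk|\le xk,\qquad|\partial_tk|\le xk,\qquad|\partial_s\partial_tk|\le x^2k.$$

The first two bounds give $k(s,t)\le e^{x(s+t)}K_{00}$ and $k(s,t)\le e^{x(2-s-t)}K_{11}$. Taking the geometric mean,

$$k(s,t)\le e^x\bar K,\qquad\text{where }\bar K=(K_{00}+K_{11})/2.$$

This proves the lemma when $x\ge1$. When $x\le1$, integrate the mixed derivative over each rectangle and add the results:

$$K_{01}+K_{10}-K_{00}-K_{11}=-\iint\partial_s\partial_tk\le x^2e^x\bar K.$$

The average of the four values is then at most $(1+x^2e^x/4)\bar K\le e^{x^2}\bar K$. ∎

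**Theorem 3.5 (concentration of filtrations).** *For each $f\in\{0,1\}^n$, let $\nu_f$ be a weight on the same $R$-dimensional space. Assume that $|\nu_f-\nu_{f'}|\le c_a$ pointwise whenever $f$ and $f'$ differ only in coordinate $a$, and put $\sigma^2=\sum_ac_a^2$. If $f$ and $g$ are independent and uniform, then*

$$\mathbb E\,\Delta(\nu_f,\nu_g)\le2\sigma\sqrt{\ln R}.$$

*Proof.* Let $E_a$ be the expectation of $K(\nu_f,\nu_g)$ when $(f,g)$ is uniform among the pairs that agree in all coordinates greater than $a$. Then $E_0=R$. Condition on all coordinates other than $a$, and apply Lemma 3.4 to the two possible weights $\nu_f$ and the two possible weights $\nu_g$. This gives $E_a\le e^{\beta^2c_a^2}E_{a-1}$, so $E_n\le Re^{\beta^2\sigma^2}$. By (3.3) and Jensen's inequality, $\mathbb E\Delta\le\beta^{-1}\ln R+\beta\sigma^2$. Take the infimum over $\beta>0$. ∎

*Remark* 3.2. If one basis is adapted to all the $\nu_f$, the theorem follows from the bounded differences inequality [14]. Its content is that no such basis is needed. Passing from a four-point inequality to an inequality on the cube is an idea of Enflo [6].

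### 3.4. The equivalence property

Given $S_1,\dots,S_m$, denote

$$R_i=r(S_i),\qquad\Lambda=\sum_{i=1}^m\ln R_i.$$

We first prove a bound that still depends on the number of entries of the tensor.

**Proposition 3.6.** *Let $L=\sum_w\ln N_w$. For every union $T$ of cells of $\mathcal P_m$,*

$$\ln r(T)\le24\Lambda+8\Lambda\sqrt{mL}.$$

*Proof.* Put $\ell_i=\mathbb E\ln r(U_i)$, so that $\ell_0=0$. We claim that

$$\ell_i\le\ell_{i-1}+6\ln R_i+2\sqrt{\Lambda L\ln R_i}. \tag{3.4}$$

Summing (3.4) and using the Cauchy–Schwarz inequality gives $\ell_m\le6\Lambda+2\Lambda\sqrt{mL}$. The proposition then follows from (3.2).

Fix $i$, and write $S=S_i$, $R=R_i$, and $H=H_S$. If $R=1$, then $\mathcal X=u\otimes v$ across $S$. The logarithm of each unfolding rank is the sum of the contributions of $u$ and $v$, and (3.1) gives $\ell_i=\ell_{i-1}$. Assume from now on that $R\ge2$.

*Step 1: a weight for each unfolding.* For a union $f$ of cells of $\mathcal P_{i-1}$ and a nonzero $u\in H$, let $\rho_f(u)=r_u(f\cap S)$. Choose a basis $u_1^f,\dots,u_R^f$ of $H$ greedily, so that $u_j^f$ minimizes $\rho_f$ outside the span of its predecessors. The values $\rho_f(u_j^f)$ are nondecreasing in $j$. Considering the last nonzero coefficient shows that

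$$\rho_f\Big(\sum_kc_ku_k^f\Big)\ge\rho_f(u_j^f)\qquad\text{whenever }c_j\ne0. \tag{3.5}$$

Let $\nu_f$ be the weight with this adapted basis and with $\nu_f(u_j^f)=\ln\rho_f(u_j^f)$. By (3.5) and subadditivity of matrix rank,

$$\nu_f\le\ln\rho_f\le\nu_f+\ln R. \tag{3.6}$$

*Step 2: the weights concentrate.* Suppose that $f$ and $f'$ differ by one cell $a$, and put $c_a=\ln r_{\mathcal X}(a\cap S)$. Applying (2.1) to $u$, and then (2.2), gives $\rho_{f'}(u)\le e^{c_a}\rho_f(u)$. Hence

$$\nu_{f'}(u_j^f)\le\ln\rho_{f'}(u_j^f)\le\nu_f(u_j^f)+c_a.$$

Expanding an arbitrary vector in the basis $(u_j^f)$ shows that $\nu_{f'}\le\nu_f+c_a$. By symmetry, $|\nu_f-\nu_{f'}|\le c_a$.

The set $a\cap S$ is an intersection of one set from each pair $\{S_j,S_j^c\}$ with $j\le i$. Thus $c_a\le\Lambda$ by (2.1). Also $c_a\le\sum_{w\in a}\ln N_w$, so $\sum_ac_a^2\le\Lambda L$. For independent uniform $f$ and $g$, Theorem 3.5 gives

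$$\mathbb E\,\Delta(\nu_f,\nu_g)\le2\sqrt{\Lambda L\ln R}. \tag{3.7}$$

*Step 3: changing the unfolding inside $S$.* Write $\mathcal X=\sum_ju_j^g\otimes v_j$ with $v_j\in V_{S^c}$. Up to the ordering of rows and columns, $X_{[g]}=\sum_jA_j\otimes B_j$, where $A_j$ and $B_j$ are the unfoldings of $u_j^g$ and $v_j$ along $g\cap S$ and $g\setminus S$. By (3.5), Lemma 3.3 applies to every $j$ and gives

$$\rho_g(u_j^g)\operatorname{rank}(B_j)\le2R^3r(g).$$

With $\Delta=\Delta(\nu_f,\nu_g)$, inequality (3.6) gives $\rho_f(u_j^g)\le Re^{\Delta}\rho_g(u_j^g)$. The same decomposition of $\mathcal X$ therefore shows that

$$r\big((f\cap S)\cup(g\setminus S)\big)\le\sum_{j=1}^R\rho_f(u_j^g)\operatorname{rank}(B_j)\le2R^5e^{\Delta}r(g)\le R^6e^{\Delta}r(g).$$

Take logarithms and expectations. Then (3.1) and (3.7) yield (3.4). ∎

To remove the dependence on $L$, we pass to a restriction that has few entries compared with $r(T)$. The next lemma is a multilinear version of a standard property of generic initial ideals [5, section 15.9]; compare the cone-closed bases of [8]. A proof is included for completeness.

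**Lemma 3.7.** *Let $T\ne\emptyset$. After a change of bases in the modes of $T$, the row space of $X_{[T]}$ has a basis of rows indexed by a down-closed set $D$. Moreover, with $B=\max_{x\in D}\prod_wx_w$,*

$$r(T)\le B^{\,3+\log_2d}.$$

*Proof.* Let $T=\{1,\dots,k\}$, and choose bases $(e_{w,j})_j$ of the dual spaces $V_w^*$. Row $x$ is the contraction of $\mathcal X$ with $e_{1,x_1}\otimes\cdots\otimes e_{k,x_k}$. Let $D$ index the rows that are not in the span of the lexicographically earlier rows.

On a nonempty Zariski open set of bases, every lexicographic initial segment of rows has its largest possible rank, and $D$ is the same for all bases in this set. Choose bases that remain in this set under every reordering within the modes.

The rows before $x$ span the contractions of $\mathcal X$ with

$$E_x=\sum_{w=1}^ke_{1,x_1}\otimes\cdots\otimes e_{w-1,x_{w-1}}\otimes\operatorname{span}\{e_{w,j}:j<x_w\}\otimes V_{w+1}^*\otimes\cdots\otimes V_k^*.$$

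Let $x\in D$ and $y\le x$. Exchange $e_{w,y_w}$ and $e_{w,x_w}$ in every mode. The new row $y$ is the old row $x$, and the new $E_y$ is contained in the old $E_x$. Hence $y\in D$, and $D$ is down-closed.

If $B=1$, then $|D|=1$. Otherwise put $s=2+\log_2d\ge3$. Since $\zeta(s)\le1+2^{1-s}=1+1/(2d)$,

$$r(T)=|D|\le\sum_{x\in D}\Big(\frac B{\prod_wx_w}\Big)^s\le B^s\zeta(s)^d\le2B^s\le B^{s+1}.\qquad∎$$

**Theorem 3.8 (the rank-$R$ equivalence property).** *Let $S_1,\dots,S_m$ be arbitrary mode sets, and let $k\le\min\{d,2^m\}$ be the number of cells of $\mathcal P_m$. For every tensor over any field and every union $T$ of cells,*

$$\ln r(T)\le2^{11}\,m\,(3+\log_2k)^3\Big(\sum_{i=1}^m\ln r(S_i)\Big)^2. \tag{3.8}$$

*Proof.* We may assume that $r(T)\ge2$, and hence that $k\ge2$. Merge each cell into one mode, so that the order is $k$, and put $\kappa=3+\log_2k$.

Apply Lemma 3.7 to $T$, and restrict the modes of $T$ to the box $\{y:y\le x\}$ of a maximizing index $x$. The unfolding along $T$ now has $B$ rows, which are linearly independent, and $r(T)\le B^\kappa$.

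Apply the lemma to $T^c$ in the restricted tensor, and restrict again in the same way. The unfolding of the resulting tensor $\mathcal Y$ is a $B\times B'$ matrix of rank $B'$, where $B^{1/\kappa}\le B'\le B$.

Let $b=\ln B\ge\ln2$. Proposition 3.6, applied to $\mathcal Y$ with $L\le2b$, gives

$$b/\kappa\le\ln B'\le24\Lambda+8\Lambda\sqrt{2mb}\le32\Lambda\sqrt{2mb}.$$

Thus $b\le2^{11}m\kappa^2\Lambda^2$, and (3.8) follows from $\ln r(T)\le\kappa b$. ∎

For a separating family the cells are single modes, so every $T$ is covered.

**Corollary 3.9.** *If a separating family of $\lceil\log_2d\rceil$ unfoldings, such as that of [21], has ranks at most $R$, then every unfolding has rank at most $\exp(O(\log^6d\,\log^2R))$.*

For $R=1$ the right-hand side of (3.8) vanishes, and the rank-1 equivalence property of [21] is recovered.

### 3.5. Quasi-polynomial growth is necessary

**Proposition 3.10.** *Let $d=2^m$ with $m\ge3$, and let $S_1,\dots,S_m$ be separating. For all positive integers $R_1,\dots,R_m$, there are a tensor and a mode set $T$ with $r(S_i)=R_i$ for every $i$ and $r(T)=\prod_iR_i$.*

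*Proof.* Membership in the sets $S_i$ identifies the modes with $\{0,1\}^m$. Let $\epsilon_i$ be the unit vectors, with indices modulo $m$. The pairs $\{\epsilon_{i+1},\epsilon_{i+1}+\epsilon_i\}$ are disjoint, and the $i$th pair is separated by $S_i$ only. Place an $R_i\times R_i$ identity matrix on the $i$th pair and a nonzero vector on each remaining mode, and take the tensor product. Choose $T=\{\epsilon_1,\dots,\epsilon_m\}$. ∎

When all $R_i$ equal $R$, this gives $r(T)=d^{\log_2R}$. The bound in Corollary 3.9 therefore cannot be made polynomial in $d$ and $R$, nor independent of $d$.

### 3.6. Bounds independent of the order

A constant factor more unfoldings removes the dependence on $d$. Throughout this subsection, a well separating family is fixed, and all its unfoldings have rank at most $R\ge2$. If $q$ members of the family are drawn independently and uniformly, a given pair of modes remains unseparated with probability at most $e^{-q/4}$.

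**Lemma 3.11.** *If a down-closed set indexes linearly independent rows of some unfolding, then each of its elements has support of size $O((\ln R)^{12/5})$.*

*Proof.* Let $P$ be such a support, with $p=|P|\ge1$. Among the row modes, retain the first two index values in $P$ and the first value elsewhere. The resulting tensor $\mathcal Y$ has $r_{\mathcal Y}(P)=2^p$. By Lemma 3.7, the columns of $Y_{[P]}$ have a basis indexed by a down-closed set $D'$. As $|D'|=2^p$, all supports in $D'$ have size at most $p$.

Draw $q=\lceil4\ln(2p^2)\rceil$ members of the family. Call a mode outside $P$ bad if these members do not separate it from some mode of $P$. A given support in $D'$ contains a bad mode with probability at most $p^2e^{-q/4}\le1/2$. Fix a draw for which at least half of the elements of $D'$ have no bad mode in their support, and restrict each bad mode to its first index value.

The union of $P$ and the bad modes is a union of cells for the $q$ chosen sets. In the restricted tensor its unfolding has rank at least $2^{p-1}$. Theorem 3.8 gives

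$$(p-1)\ln2\le2^{11}q(q+3)^3(q\ln R)^2.$$

Since $q^6=O(p^{1/6})$, it follows that $p^{5/6}=O(\ln^2R)$. ∎

**Lemma 3.12.** *Let $M$ be a matrix with at most $Q$ rows and at most $Q$ columns. Let each row be labeled by a mode in $T$, and each column by a mode in $T^c$. Put $q=\lceil4\ln(2Q^2)\rceil$. Then there is a set $S$, equal to a member of the family or to its complement, such that the submatrix $M[S,S^c]$ with row labels in $S$ and column labels outside $S$ has rank at least $\operatorname{rank}(M)/(8q)$.*

*Proof.* As $Q^2e^{-q/4}<1$, some $q$ members of the family separate every row label from every column label.

In the matrix $[\,I\ \ M\,]$, give each column of $I$ the label of the corresponding row. The columns with labels outside $S$ have rank equal to $\operatorname{rank}M[S,S^c]$ plus the number of rows labeled outside $S$. Hence $S\mapsto\operatorname{rank}M[S,S^c]$ is submodular, and

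$$\lambda(S)=\operatorname{rank}M[S,S^c]+\operatorname{rank}M[S^c,S]$$

satisfies the hypotheses of Lemma 3.2. On the union of the cells containing row labels, $\lambda$ equals $\operatorname{rank}(M)$. Thus $\operatorname{rank}(M)$ is at most four times a sum of $2q$ ranks of the required form. ∎

**Theorem 3.13 (the equivalence property, independent of the order).** *If the unfoldings in a well separating family have rank at most $R$, then every unfolding has rank at most $\exp(O(\log^6R))$. In particular, this holds for one fixed list of $\lceil16\ln d\rceil$ balanced unfoldings, simultaneously for all $R$, all fields, and all mode sizes.*

*Proof.* The case $R=1$ is contained in Theorem 3.8. Let $R\ge2$ and $Q=r(T)\ge2$. Lemma 3.7, applied to $T$ and to $T^c$, gives a row basis and a column basis with down-closed index sets. They meet in a nonsingular $Q\times Q$ submatrix. By Lemma 3.11, all supports involved have size at most some positive integer $p=O((\ln R)^{12/5})$.

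We use color coding [1]. Color the modes of $T$ independently and uniformly with $p$ colors. The support of a given row receives distinct colors with probability at least $p!/p^p\ge e^{-p}$. Fix a coloring for which at least $e^{-p}Q$ rows have this property, and pass to a nonsingular square submatrix on those rows. Repeat the argument for the columns, coloring $T^c$. This leaves a submatrix of rank at least $e^{-2p}Q$ in which every row support and every column support contains at most one mode of each color.

Now process the pairs of colors $(j,j')\in[p]^2$ in turn. Label each remaining row by the mode of color $j$ in its support, or by an arbitrary mode of $T$ if there is none. Label the columns likewise, using color $j'$ and $T^c$. Pass to the submatrix supplied by Lemma 3.12, and call the corresponding set $S_{jj'}$. With $q=\lceil4\ln(2Q^2)\rceil$, the final submatrix has rank at least $e^{-2p}(8q)^{-p^2}Q$.

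The set

$$T'=\bigcup_{j=1}^p\bigcap_{j'=1}^pS_{jj'}$$

contains every remaining row support and is disjoint from every remaining column support. The final submatrix is therefore also a submatrix of $X_{[T']}$, and (2.1) bounds its rank by $R^{p^2}$. Consequently,

$$\ln Q\le2p+p^2\ln R+p^2\ln(8q).$$

Since $q=O(\ln Q)$, this implies $\ln Q=O\big(p^2\ln(pR)\big)=O(\ln^6R)$. ∎

## 4. Applications to low rank tensor models

This section considers the feasible set

$$\mathbf X_R=\{\mathcal X:\operatorname{rank}(X_{[S_i]})\le R,\ i=1,\dots,m\}.$$

It is closed and contains all tensors of CP-rank at most $R$. The results of section 3 limit what else it can contain.

### 4.1. Tensor train and hierarchical formats

The minimal tensor train ranks [16] and hierarchical Tucker ranks [9] of a tensor are ranks of unfoldings. Corollary 3.9 and Theorem 3.13 therefore give the following.

**Corollary 4.1.** *Let $\mathcal X\in\mathbf X_R$. For every ordering of the modes and every dimension tree, $\mathcal X$ has an exact tensor train or hierarchical Tucker representation with ranks at most $Q$, where*

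1. *$Q=\exp(O(\log^6d\,\log^2R))$ if the family is separating and $m=\lceil\log_2d\rceil$;*
2. *$Q=\exp(O(\log^6R))$ if the family is well separating.*

*In particular, $\mathcal X$ can be stored using at most $Q^2\sum_wN_w$ scalars.*

Thus, for a real tensor $\mathcal A$, any minimizer of $\|\mathcal A-\mathcal X\|_F$ over $\mathbf X_R$ approximates $\mathcal A$ at least as well as every tensor of CP-rank $R$, and has these compressed representations.

### 4.2. Border rank

Let $\mathbb F=\mathbb C$. The border rank $\underline{\operatorname{rank}}(\mathcal X)$ is the least $k$ such that $\mathcal X$ is a limit of tensors of CP-rank at most $k$. The following auxiliary bound is crude, and no priority is claimed for it. Reduction to a bounded number of modes is used in [4], and the relation between commuting matrices and sums of products is studied in [18].

**Proposition 4.2.** *If every unfolding of a complex tensor has rank at most $Q$, then its border rank is at most $Q^{O(Q^2)}$.*

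*Proof.* We may assume that $Q=r(T)\ge2$ for some $T$, and that all mode sizes are at most $Q$. Choose down-closed row and column bases for $X_{[T]}$. Their supports lie in sets $P\subseteq T$ and $P'\subseteq T^c$ with fewer than $Q$ modes each. Let $W$ consist of the other modes, and let $e$ denote the first basis functional in each of them.

View $\mathcal X$ as a multilinear form $F(x_P,x_W,x_{P'})$. Let $M(x_W)$ be the $Q\times Q$ matrix obtained by substituting the selected row indices for $x_P$ and the selected column indices for $x_{P'}$. Then $M_0=M(e)$ is nonsingular.

For each $U\subseteq W$, the matrix $X_{[P\cup U]}$ has rank at most $Q$ and contains $M_0$. It therefore equals the product of the columns through $M_0$, the matrix $M_0^{-1}$, and the rows through $M_0$. In particular,

$$M(x_U,x_{W\setminus U})=M(x_U,e)\,M_0^{-1}\,M(e,x_{W\setminus U}).$$

Hence the matrices $C_w(x_w)=M_0^{-1}M(x_w,e)$ commute for distinct modes $w\in W$, and their product is $M_0^{-1}M(x_W)$. The factorizations for $U=\emptyset$ and $U=W$ then give

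$$F=a(x_P)^T\Big(\prod_{w\in W}C_w(x_w)\Big)b(x_{P'})$$

with multilinear vector-valued maps $a$ and $b$.

Choose $W_0\subseteq W$, with $|W_0|\le Q^2$, whose matrices span all the $C_w(x_w)$. A matrix from a mode in $W_1=W\setminus W_0$ commutes with this span. So all matrices from $W_1$ commute, including those from the same mode. Expand in the indices of $P\cup P'\cup W_0$. This writes $F$ as a sum of at most $Q^{Q^2+2Q}$ terms, each a rank-1 form times a linear functional of $\prod_{w\in W_1}C_w(x_w)$.

On each of the at most $Q$ common generalized eigenspaces,

$$C_w(x_w)=\ell_w(x_w)I+\sum_{k\le Q^2}\ell_{wk}(x_w)Z_k,$$

where $\ell_w,\ell_{wk}$ are linear, the $Z_k$ commute, and any product of $Q$ of the $Z_k$ is zero. The contribution of this eigenspace is a linear combination of the Taylor coefficients of order less than $Q$, at $t=0$, of the rank-1 form $\prod_w(\ell_w+\sum_kt_k\ell_{wk})$. There are at most $(Q^2+1)^Q$ such coefficients. Each is a limit of finite differences using at most $2^Q$ values of $t$. Multiplying these counts proves the proposition. ∎

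Border rank is at least every unfolding rank, so Theorem 3.13 has the following consequence.

**Corollary 4.3.** *There is a function $\Phi$, independent of the order and the mode sizes, such that for every complex tensor and every well separating family,*

$$\max_ir(S_i)\le\underline{\operatorname{rank}}(\mathcal X)\le\Phi\big(\max_ir(S_i)\big).$$

A class of complex tensors of unrestricted orders thus has bounded border rank if and only if $O(\log d)$ prescribed balanced unfoldings have bounded rank. This number of unfoldings is optimal up to a constant factor. Fewer than $\lceil\log_2d\rceil$ sets leave two modes unseparated [21, Lemma 3.8], and those two modes may carry a matrix of arbitrary rank.

## 5. Conclusions and remarks

The rank-1 equivalence property of [21] has been extended to all ranks, in the sense that the same $\lceil\log_2d\rceil$ unfoldings bound the rank of every unfolding quasi-polynomially. With $O(\log d)$ unfoldings the bound does not depend on the order, and over the complex field it characterizes bounded border rank.

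The estimates are asymptotic, and neither their constants nor their logarithmic powers have been optimized. They concern exact ranks and make no assertion about tensors whose unfoldings are only close to low rank. The quasi-polynomial bounds are for unfolding ranks; the function $\Phi$ obtained here grows much faster.

It remains open whether Proposition 3.10 is extremal, that is, whether

$$r(T)\le\prod_{i=1}^mr(S_i)$$

for every union $T$ of cells. For $m=2$ this follows from [3] and [20]. The factor $\sqrt{\ln R}$ in Theorem 3.5 is what leads to the square in (3.8), so a bound linear in $\Lambda$ would appear to need a different argument.
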